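# A Short Proof of Optimal Staffing for Strategic Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopalakrishnan, Doroudi, Ward, and Wierman studied an $M/M/N$ queue in which each server picks a service rate to maximize her idle fraction minus an effort cost. They showed that, with linear staffing and waiting costs, the cheapest staffing that supports a symmetric equilibrium is asymptotic to $\lambda/a^\star$, where $\lambda$ is the arrival rate and $a^\star$ depends only on the effort cost. We give a short, self-contained proof for every idle-time-order-based routing policy and every strictly increasing, convex, continuously differentiable effort cost. One factorization of a cubic polynomial replaces the study of higher derivatives of the idle time, and one rescaling of the first order condition replaces the limiting analysis. The proof also shows that staffing $\lceil\lambda/a^\star\rceil$ servers is optimal up to a bounded additive cost as $\lambda\to\infty$. The original statement needs a sign condition on its lower-order staffing term, which we supply and show to be necessary up to $o(1)$.

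*Key words:* service systems; staffing; strategic servers; symmetric equilibrium

## 1. Introduction.

Staffing rules for large service systems usually treat the service rate as an input. With linear staffing and waiting costs, the classical answer is then the offered load plus a multiple of its square root [2]. When the servers are people, however, the rate is also an output. For example, an agent in an overloaded call center gains little rest by hurrying, since another call is almost always waiting. An agent in a nearly empty one has plenty of rest without hurrying. The staffing level therefore determines how fast it pays to work.

Gopalakrishnan, Doroudi, Ward, and Wierman [5] modeled this feedback as a game among the servers of an $M/M/N$ queue. Their main staffing result [5, Theorem 8] identifies the asymptotically optimal staffing level, and at that level the servers are idle for a positive fraction of the time. Its proof has two long stages. The first derives the idle probability of a deviating server and examines its second and third derivatives. The second compares the first order condition with its limit, with separate cases for crossing and tangent curves. *The goal of this paper is to replace both stages by short inequalities that hold in each finite system.*

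### 1.1. Contributions of this paper.

Result numbers from [5] refer to its arXiv version. No result of [5] is used without proof.

*Verifying Equilibria (Section 3):* The idle probability of a deviating server is a ratio of two quadratics in her rate. After clearing the denominator, its distance below a tangent line is a cubic with a double root. The remaining factor is affine and increasing, so a check at the slowest rate covers every deviation (Lemma 2). This gives the sufficient condition for equilibrium that staffing requires. When the effort cost has a nonnegative third derivative, it also gives the exact characterization in [5, Theorem 4] (Theorem 1).

*Optimizing the Staffing Level (Section 4):* We write $a^\star$ as the maximum of utilization times service rate over a fixed compact set. Every equilibrium, after a small rescaling, is a point of that set, which bounds the staffing level from below. Conversely, the maximizer supplies a sign change in the first order condition whenever $N\ge\lambda/a^\star$ (Proposition 1). The staffing theorem follows at once (Theorem 2). It comes with a bounded optimality gap for $\lceil\lambda/a^\star\rceil$ and needs no third-derivative assumption.

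*Locating the Existence Threshold (Section 4.3):* As printed, [5, Theorem 8] asserts that every policy $\lambda/a^\star+o(\lambda)$ supports an equilibrium for large $\lambda$. This cannot be read literally, because [5, Theorem 7(ii)(b)] excludes $\lfloor\lambda/a^\star\rfloor-4$. We prove existence when the $o(\lambda)$ term is nonnegative, which is the condition in [5, Theorem 7(ii)(a)]. We prove optimality for every policy of this form that supports an equilibrium. Finally, for large $\lambda$, any fixed shortfall below $\lambda/a^\star$ destroys existence (Theorem 3). This narrows the undecided window of three servers in [5] to $o(1)$.

### 1.2. Related work.

The model, the first order condition, the constant $a^\star$, and the statements being reproved are from [5]. To our knowledge, the argument there is the only previous proof of the staffing theorem.

Several of our ingredients are also known. The stationary law under Random routing is due to Gumbel [6]. Its product form under all idle-time-order-based policies, and the balance argument that we repeat, appear in [4] and [5, Theorem 9]; see [7] for loss systems. Our endpoint estimate in Lemma 2 is a variant of the calculation behind [5, Lemma 1], and [5] also finds roots by a sign change. Dividing out the double root at a point of tangency is a familiar device in elementary inequalities. What is new here is its use on the idle probability, together with the rescaling in Proposition 1.

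Later work has changed the model. It treats payments and service quality [8], finite buffers [9], pooled versus dedicated queues [1], and heterogeneous servers in heavy traffic [3]. We keep the original model.

## 2. The server game.

Jobs arrive as a Poisson process of rate $\lambda$ to $N$ servers that share an unlimited first-come-first-served queue. Server $i$ has exponential service times of rate $\mu_i$, and no server idles while a job waits.

Routing is *idle-time-order-based*. The idle servers are listed in the order in which they became idle. If they form the set $S$, an arrival goes to the $j$th entry with probability $p^S(j)$, where $p^S$ is any distribution on $\{1,\dots,|S|\}$. Random routing and Longest Idle Server First are examples.

Server $i$ chooses $\mu_i>\lambda/N$ to maximize her steady state idle probability minus $c(\mu_i)$. An *equilibrium* is a rate $\mu>\lambda/N$ that is a best response when all other servers use $\mu$.

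The effort cost $c$ is strictly increasing, convex, and continuously differentiable on $(0,\infty)$. The further assumption $c'''\ge0$, made throughout [5], is stated wherever we use it. Put
$$h(\mu)=\mu c'(\mu),\qquad h(0)=0 .$$
Since $c'$ is positive and nondecreasing, $h$ is continuous, strictly increasing, and unbounded, and
$$h(\theta\mu)\le\theta h(\mu)\qquad(0\le\theta\le1). \tag{1}$$

For a common rate $\mu>\lambda/N$, write
$$\rho=\lambda/\mu,\qquad u=\rho/N,\qquad D=N-\rho,$$
and let $E=ErlC(N,\rho)$ be the probability that all servers are busy. We use the following textbook facts about the $M/M/N$ queue:

- $E$ is positive and continuous in $\mu$.
- The mean number of busy servers is $\rho$, so $NE\le\rho$, that is, $E\le u$.
- Given that all servers are busy, the queue length is geometric with ratio $u$. Hence the queue is nonempty with probability $uE$, and the mean wait $\overline W$ satisfies $\lambda\overline W=uE/(1-u)$.

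## 3. Equilibria of the $M/M/N$ queue.

We first describe what one server gains by deviating, and then determine when no deviation pays. All proofs are in the technical appendix.

### 3.1. The idle time of a deviating server.

Suppose that server 1 works at rate $(1+z)\mu$ and the others work at rate $\mu$. Her feasible deviations are $z>z_0$, where $z_0=u-1=-D/N$. Let $I(z)$ be her idle probability.

**Lemma 1.** *For $z>-\min(1,D)$,*
$$I(z)=\frac{(1-u)(1+z)}{(1-u)(1+z)+u(1-E)+uE\,D/(D+z)}. \tag{2}$$

At $z=0$ the denominator equals $1$ and has derivative $1-u-uE/D$. Thus $I(0)=1-u$ and
$$\sigma:=I'(0)=u\left(1-u+\frac EN\right).$$
Her utility is $U(z)=I(z)-c((1+z)\mu)$, so every equilibrium satisfies the *first order condition*
$$h(\mu)=u\left(1-u+\frac EN\right). \tag{3}$$
For $N\ge2$, formula (2) also applies at $z_0$, where $D/(D+z_0)=N/(N-1)$. It gives
$$I(z_0)=\frac{1-u}{1+v},\qquad v:=1-u+\frac{E}{N-1}. \tag{4}$$

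The function $I$ need not be concave, and this is the main obstacle in [5]. However, it is enough to compare $I$ with a single tangent line.

**Lemma 2.** *Let $N\ge2$. On $[z_0,\infty)$,*
$$I(0)+\sigma z-I(z)=\frac{z^2\,\ell(z)}{Q(z)}, \tag{5}$$
*where $\ell$ is affine and increasing, and $Q$ is a polynomial that is positive and increasing there. If*
$$N\ge1+\left(\frac{u}{1-u}\right)^2, \tag{6}$$
*then $\ell\ge0$ on $[z_0,\infty)$.*

### 3.2. From the first order condition to an equilibrium.

Adding the effort cost to (5) gives two tests. Only the first is needed for staffing. The second is [5, Theorem 4].

**Theorem 1.** *Let $N\ge2$, and let $\mu>\lambda/N$ solve (3).*

*(a) If (6) holds, then $\mu$ is an equilibrium.*

*(b) If $c'''\ge0$, then $\mu$ is an equilibrium if and only if $U(0)\ge U(z_0)$, that is,*
$$c(\mu)\le c(\lambda/N)+(1-u)\frac{v}{1+v}.$$

## 4. Staffing the server game.

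We now let the manager choose $N$. We set up her problem in Section 4.1, solve it in Section 4.2, and examine the existence threshold in Section 4.3.

### 4.1. Costs and the constant $a^\star$.

Fix $c_S,\overline w>0$. For each pair $(\lambda,N)$ that has an equilibrium, select one by any rule; [5] selects the largest. The resulting cost is
$$C^{\star,\lambda}(N)=c_SN+\overline w\,\lambda\overline W .$$
Let $N^{opt,\lambda}$ minimize this cost over all $N$ that have an equilibrium. The minimum exists because this set is nonempty, by Proposition 1 below, and the cost is at least $c_SN$.

A policy $N^\lambda$ is *admissible* if it has equilibria for all large $\lambda$ and these can be chosen to stay bounded. It is *asymptotically optimal* if, in addition, $C^{\star,\lambda}(N^\lambda)/C^{\star,\lambda}(N^{opt,\lambda})\to1$.

In [5], $a^\star$ is the supremum of those $a>0$ for which
$$a(\mu-a)=\mu^3c'(\mu) \tag{7}$$
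has a solution $\mu>0$. With $u=a/\mu$, equation (7) reads $h(\mu)=u(1-u)$. Consider the compact set
$$K=\{(u,\mu)\in[0,1]\times[0,\infty):\ h(\mu)\le u(1-u)\}.$$
The product $u\mu$ has a positive maximum on $K$. At any maximizer $(u^\star,\mu^\star)$ the constraint is tight, since otherwise $\mu$ could be increased. Therefore
$$a^\star=\max_{(u,\mu)\in K}u\mu=u^\star\mu^\star,\qquad h(\mu^\star)=u^\star(1-u^\star),\qquad 0<u^\star<1. \tag{8}$$
Fix one maximizer, and put $\bar\mu=h^{-1}(1)$ and $N_0=1+\big(u^\star/(1-u^\star)\big)^2$.

### 4.2. The optimal staffing level.

The following bounds involve no limit. Throughout, a solution of (3) means a solution with $\mu>\lambda/N$.

**Proposition 1.** *Let $\lambda>0$ and $N\ge1$.*

*(a) Every solution of (3) satisfies*
$$\mu\le\bar\mu,\qquad 1-u\ge h(\lambda/N)-1/N,\qquad \lambda\le a^\star N+2\mu E.$$

*(b) If $N\ge\lambda/a^\star$, then (3) has a solution with $u<u^\star$. If also $N\ge N_0$, this solution is an equilibrium.*

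In words, $\lambda/a^\star$ servers suffice in a large system, and at most a bounded number of them can be spared. This gives the main theorem.

**Theorem 2.** *Let $N^\lambda=\lambda/a^\star+o(\lambda)$.*

*(a) If $N^\lambda\ge\lambda/a^\star$ for all large $\lambda$, then $N^\lambda$ is admissible.*

*(b) Whenever $N^\lambda$ is admissible, it is asymptotically optimal, and*
$$\lim_{\lambda\to\infty}\frac{C^{\star,\lambda}(N^\lambda)}{\lambda}=\lim_{\lambda\to\infty}\frac{C^{\star,\lambda}(N^{opt,\lambda})}{\lambda}=\frac{c_S}{a^\star}.$$

*(c) As $\lambda\to\infty$, $\;C^{\star,\lambda}(\lceil\lambda/a^\star\rceil)-C^{\star,\lambda}(N^{opt,\lambda})=O(1)$.*

**Example 1 (Power costs).** Let $c(\mu)=c_E\mu^p$ with $c_E>0$ and $p\ge1$. Then (8) amounts to maximizing $u^{p+1}(1-u)$, so
$$u^\star=\frac{p+1}{p+2},\qquad \mu^\star=\left(\frac{p+1}{c_E\,p\,(p+2)^2}\right)^{1/p},\qquad N_0=1+(p+1)^2 .$$
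This recovers the constants in [5, Lemma 3]. For $c(\mu)=\mu$, we get $a^\star=4/27$, and an equilibrium exists for every $\lambda>0$ once $N\ge\max(27\lambda/4,\,5)$.

### 4.3. The threshold for existence.

Theorem 2 does not depend on the next result. We include it because it recovers [5, Theorem 7] and shows that the sign condition in Theorem 2(a) is necessary up to $o(1)$.

**Theorem 3.** *Suppose that $\lambda/N^\lambda\to a\in(0,\infty)$, and fix $\epsilon>0$. The following hold for all large $\lambda$.*

*(a) Every solution of (3) is an equilibrium, has $1-u\ge h(a)/2$, and lies within $\epsilon$ of a solution of (7).*

*(b) If $N^\lambda\ge\lambda/a^\star$, then (3) has at least two solutions.*

*(c) If $N^\lambda\le\lambda/a^\star-\epsilon$, then (3) has no solution.*

*Moreover, (7) has no solution when $a>a^\star$ and at least two when $a<a^\star$. If $c'''\ge0$, it has exactly one when $a=a^\star$.*

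Part (a) is the quality-driven conclusion of [5]: under any asymptotically linear staffing, equilibrium idleness stays bounded away from zero.

## 5. Concluding remarks.

The staffing theorem rests on two facts. The idle probability lies below its tangent line once $N$ is large relative to the odds of being busy. In addition, the first order condition is a rescaled version of its own limit. Neither fact requires derivatives or convexity of the Erlang C formula.

Our argument uses the product form to obtain a quadratic denominator, so it does not address the rate-based routing policies in [5, Section 5.2]. It also says nothing about asymmetric equilibria. A natural next question is whether the same factorization helps with finite buffers, where the sum over queue lengths is truncated and the degree is higher.

---

# Technical Appendix

## PROOFS FROM SECTION 3

### Proof of Lemma 1.

Take any positive rates with $M=\sum_i\mu_i>\lambda$. A state is either an ordered list $s$ of idle servers or a number $m\ge0$ of waiting jobs, with the empty list identified with $m=0$. Assign the weights
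$$\pi(s)=\prod_{i\in s}\frac{\mu_i}{\lambda},\qquad \pi(m)=\left(\frac\lambda M\right)^m .$$
These satisfy the balance equations, because the flows match in pairs:

- The flows between $m$ and $m+1$ are equal.
- Arrivals leave a nonempty list $s$ with flow $\lambda\pi(s)$. This equals the flow into $s$ caused by its last entry completing a job.
- A completion by a server $i\notin s$ leaves $s$ with flow $\mu_i\pi(s)$. Arrivals routed to $i$ enter $s$ from the lists obtained by inserting $i$ into $s$. These lists share one underlying set $S$, and each has weight $\pi(s)\mu_i/\lambda$. Their total flow into $s$ is therefore $\sum_j p^S(j)\,\mu_i\pi(s)=\mu_i\pi(s)$.

The chain is irreducible with bounded rates, and the weights are summable. Hence they are proportional to the stationary probabilities.

Now take the rates of Section 3.1, and divide all weights by their total at $z=0$. At $z=0$ the weights are symmetric in the servers, so server 1 is busy with probability $u$. Split the states into three classes and let $z$ vary.

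| States | Weight at $z=0$ | Multiplier for general $z$ |
|---|---|---|
| Server 1 idle | $1-u$ | $1+z$ |
| Server 1 busy, queue empty | $u(1-E)$ | $1$ |
| Queue nonempty | $uE$ | $D/(D+z)$ |

The last multiplier comes from $\sum_{m\ge1}(\lambda/M)^m=\rho/(D+z)$. Dividing the weight of the first class by the total gives (2). ∎

### Proof of Lemma 2.

Multiply the denominator of (2) by $D+z$ to obtain
$$Q(z)=(D+z)\big[(1-u)(1+z)+u(1-E)\big]+uED .$$
For $z\ge z_0$, both $1+z$ and $D+z$ are positive, so $Q$ is positive and increasing. Both $Q$ and $QI$ are quadratic polynomials, and $Q$ has leading coefficient $1-u$. Thus
$$Q(z)\,[I(0)+\sigma z-I(z)]$$
is a cubic with leading coefficient $(1-u)\sigma>0$. It has a double root at $0$, because $\sigma=I'(0)$. This proves (5).

Under (6), the bound $E\le u$ gives
$$u(1+v)=1-(1-u)^2+\frac{uE}{N-1}\le1 .$$
Hence $\sigma\le uv\le v/(1+v)$. By (4),
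$$I(0)+\sigma z_0-I(z_0)=(1-u)\left(\frac v{1+v}-\sigma\right)\ge0 .$$
So $\ell(z_0)\ge0$, and $\ell$ is increasing. ∎

### Proof of Theorem 1.

By (3), $\mu c'(\mu)=\sigma$. Therefore (5) gives
$$U(0)-U(z)=\frac{z^2\ell(z)}{Q(z)}+\big[c((1+z)\mu)-c(\mu)-\mu c'(\mu)z\big].$$

(a) The first term is nonnegative by Lemma 2, and the second by convexity.

(b) By Taylor's formula, the bracket equals $z^2R(z)$, where
$$R(z)=\mu^2\int_0^1(1-t)\,c''((1+tz)\mu)\,dt$$
is nonnegative and nondecreasing. For $z\neq0$, the difference $U(0)-U(z)$ thus has the sign of $\ell(z)+Q(z)R(z)$. This function is continuous and increasing on $[z_0,\infty)$. Consequently $U(0)\ge U(z)$ for all $z>z_0$ if and only if $U(0)\ge U(z_0)$. Substituting (4) gives the stated inequality. ∎

## PROOFS FROM SECTION 4

### Proof of Proposition 1.

(a) Put $\theta=1-E/\rho$, which lies in $[0,1)$ because $0<E\le u\le\rho$. Then (3) reads
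$$h(\mu)=u(1-\theta u).$$
In particular $h(\mu)\le1$, so $\mu\le\bar\mu$. Also, by (3), $h(\lambda/N)\le h(\mu)\le1-u+1/N$.

Finally, (1) gives $h(\theta\mu)\le\theta u(1-\theta u)$, which says that $(\theta u,\theta\mu)\in K$. By (8), $\theta^2u\mu\le a^\star$. Since $u\mu=\lambda/N$,
$$a^\star N\ge\theta^2\lambda\ge(1-2E/\rho)\lambda=\lambda-2\mu E .$$

(b) Regard $u$ and $E$ as functions of $\mu>\lambda/N$, and set
$$F(\mu)=u(1-u+E/N)-h(\mu).$$
At $\mu_0=\lambda/(Nu^\star)$ we have $u=u^\star$, and $\mu_0\le a^\star/u^\star=\mu^\star$. Hence
$$F(\mu_0)>u^\star(1-u^\star)-h(\mu^\star)=0 .$$
Since $F$ is continuous and tends to $-\infty$ as $\mu\to\infty$, it has a zero $\mu>\mu_0$, at which $u<u^\star$. If $N\ge N_0$, then $N\ge2$ and (6) holds, so Theorem 1(a) applies. ∎

### Proof of Theorem 2.

(a) Since $N^\lambda\to\infty$, Proposition 1(b) gives an equilibrium for all large $\lambda$. By Proposition 1(a), it is at most $\bar\mu$.

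(b) By Proposition 1(a), every equilibrium under $N^\lambda$ satisfies
$$1-u\ge h(\lambda/N^\lambda)-1/N^\lambda\longrightarrow h(a^\star)>0 .$$
Hence $\lambda\overline W=uE/(1-u)=O(1)$. The same proposition shows that every staffing level with an equilibrium is at least $(\lambda-2\bar\mu)/a^\star$. Therefore
$$c_S\,\frac{\lambda-2\bar\mu}{a^\star}\ \le\ C^{\star,\lambda}(N^{opt,\lambda})\ \le\ C^{\star,\lambda}(N^\lambda)\ =\ c_SN^\lambda+O(1). \tag{9}$$
Divide by $\lambda$ and let $\lambda\to\infty$.

(c) The policy $\lceil\lambda/a^\star\rceil$ is admissible by (a), and for it the two ends of (9) differ by $O(1)$. ∎

### Proof of Theorem 3.

Write $N=N^\lambda$, so that $N\to\infty$.

(a) For large $\lambda$, Proposition 1(a) gives $1-u\ge h(a)/2$ at every solution. Hence (6) holds for large $\lambda$, and Theorem 1(a) applies. All solutions lie in $(\lambda/N,\bar\mu]$, and $E/N\to0$. Any limit point $\mu$ of solutions thus has $\mu\ge a$ and $h(\mu)=(a/\mu)(1-a/\mu)$, which is (7). The last assertion of (a) follows by compactness.

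(b) Take $F$ and $\mu_0$ from the proof of Proposition 1(b). For large $\lambda$,
$$\limsup_{\mu\downarrow\lambda/N}F(\mu)\le1/N-h(\lambda/N)<0 .$$
So $F$ has a zero below $\mu_0$, in addition to the one above it.

(c) Let $P_k$ be the probability of $k$ jobs in the symmetric system. For $\rho\le k\le N$, we have $P_{k-1}=(k/\rho)P_k\ge P_k$. Thus $P_k\ge P_N$ for $\lfloor\rho\rfloor\le k\le N$, and these are more than $N(1-u)$ values of $k$. It follows that
$$E=\frac{P_N}{1-u}\le\frac1{N(1-u)^2}.$$
By (a), $E\le4/(Nh(a)^2)$ at every solution. Proposition 1(a) then gives $N\ge\lambda/a^\star-O(1/\lambda)$ whenever a solution exists, which proves (c).

It remains to count the zeros of
$$G(\mu)=a(\mu-a)-\mu^3c'(\mu)=\mu^2\,[u(1-u)-h(\mu)],\qquad u=a/\mu .$$
If $a>a^\star$, there are none, by the definition of $a^\star$. If $a<a^\star$, then $G$ is negative at $a$, positive at $a/u^\star<\mu^\star$, and negative for large $\mu$, so there are at least two. If $a=a^\star$, then $G(\mu^\star)=0$. Moreover $G\le0$ in this case, since a point with $G>0$ would give a maximizer in (8) with a slack constraint. When $c'''\ge0$, the function $G$ is strictly concave, so $\mu^\star$ is its only zero. ∎
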